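\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ep}{\varepsilon}
\newcommand{\dR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{Computing a Uniform Sunspot $\ep$-Equilibrium in Multiplayer Absorbing Games is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that finding a uniform sunspot $\ep$-equilibrium of a finite absorbing game is PPAD-complete, and thus no harder than finding a Nash equilibrium of a bimatrix game.
The game is given by explicit rational tables and $\ep$ is written in binary; the number of players, the payoffs, and the absorption structure are arbitrary.
When the total number of actions is fixed, the equilibrium can be found in polynomial time.
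For a fixed game, it is an $\ep$-equilibrium at every horizon longer than a polynomial in $1/\ep$.
\end{abstract}

\section{Introduction}

Absorbing games, which are stochastic games with one non-absorbing state, have long been the test case for the theory of uniform equilibrium.
\cite{kohlberg} showed that in the zero-sum case they have a value.
Uniform $\ep$-equilibria were constructed by \cite{vt} for two players and by \cite{solan99} for three.
For more players, \cite{vohra} obtained existence with the help of private signals.

A sunspot equilibrium uses only public signals.
\cite{ss20,ss18} proved that sunspot $\ep$-equilibria exist in quitting games and in positive recursive general quitting games.
\cite{munk} treated positive recursive games with two further absorption structures, spotted and L-shaped, and asked for an extension to all quitting absorbing games.
These proofs rest on a dichotomy, which is decided by testing whether certain matrices are $Q$-matrices.
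Either there is a stationary equilibrium supported by threats, or the public signal repeatedly selects an exit that is tried with small probability.
Equilibria without any signals were later obtained by \cite{sv25} for positive recursive games with a non-rectangular absorption structure, and recently by \cite{cardozo} for all absorbing games.

Existence is therefore settled, and we ask how hard it is to find an equilibrium.
For discounted stochastic games the problem is PPAD-complete \citep{deng}, since a discounted equilibrium is a fixed point of an explicit continuous map.
The constructions of uniform equilibria provide no such map.
Stationary $\ep$-equilibria need not exist \citep{ftv}.
The $Q$-matrix property quantifies over a continuum of linear complementarity problems.
Cardozo's proof is by contradiction, and uses a minimization over game trees of unbounded depth.
It also punishes deviators at their min-max values, which are NP-hard to approximate already in three-player repeated games \citep{borgs}.

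We show that, when a public signal is available, one fixed point suffices.
Every absorbing game is reduced to an explicit auxiliary game, and every approximate solution of the auxiliary game yields a uniform sunspot $\ep$-equilibrium.
It follows that the problem is PPAD-complete, even for exponentially small $\ep$.
To our knowledge, membership in PPAD was not known even for multiplayer quitting games.
The equilibria resemble those of \cite{munk}: until a test fails or the plan ends, play follows a single mixed action profile, which at most one player at a time perturbs.
No $Q$-matrix is tested and no min-max value is computed.

Several ingredients come from earlier work.
Publicly selecting one quitter at a time is due to \cite{ss20}.
From \cite{cardozo} we take the idea of lowering a price that includes the probability of survival, and the idea of protecting a player against the exits of the others.
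Floating-point and monomial strategies were used in zero-sum games by \cite{fm1,fm2}.
The new part is the auxiliary game.
It generates its own threat levels, and it replaces the minimization over all trees by a small number of convex minimizations, which refer to one another.

Section~\ref{section:model} contains the model and the main results.
Section~\ref{section:simple} describes the strategy profiles that we use.
The auxiliary game is studied in Section~\ref{section:auxiliary}, and the main results are proved in Section~\ref{section:proofs}.
Section~\ref{section:discussion} concludes.

\section{Model and Main Results}
\label{section:model}

\subsection{Absorbing Games}

\begin{definition}
An \emph{absorbing game} $\Gamma=(I,(A_i)_{i\in I},P,g,r)$ consists of a set of players $I=\{1,\dots,n\}$, finite non-empty action sets $A_i$ with product $A$, an \emph{absorption probability} $P:A\to[0,1]$, a \emph{stage payoff} $g:A\to[0,1]^I$, and an \emph{absorbing payoff} $r:A\to[0,1]^I$.
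\end{definition}

At each stage $t$ before absorption the players choose $a^t\in A$, observe it, and receive $g(a^t)$.
The game then absorbs with probability $P(a^t)$, in which case the payoff at all later stages is $r(a^t)$.
The model of \cite{munk} is the case $g=r$.
Adding a dummy player if needed, we assume $n\ge2$.

Let $E=\{(i,a): i\in I,\ a\in A_i\}$, and let $m=|E|$ be the total number of actions.
Let $p_*$ be the least positive value of $P$, with $p_*=1$ if $P\equiv0$.

\subsection{Sunspot Equilibrium}

Before each stage the players observe a public signal.
The signals are independent and uniform on $[0,1]$.
A strategy maps the past actions and the signals observed so far, measurably, to a mixed action.

\begin{definition}
A strategy profile is a \emph{uniform sunspot $\ep$-equilibrium with threshold $T_0$} if no player can gain more than $\ep$ by deviating, either in the expected average payoff of the first $T$ stages, for any $T\ge T_0$, or in the normalized $\lambda$-discounted payoff, for any $\lambda\le1/T_0$.
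\end{definition}

\subsection{The Computational Problem}

The input consists of the rational tables $P,g,r$ and a rational $\ep\in(0,1)$, all written in binary.
The output is a \emph{simple} strategy profile.
Such a profile has a main phase, which is of one of two types:
\begin{itemize}
\item[(S1)] A fixed non-absorbing mixed action profile is repeated.
\item[(S2)] The public signals drive a Markov chain with a terminal state and at most $m+1$ other states, each of which prescribes a mixed action profile.
\end{itemize}
The main phase is supported by the explicit tests and punishments of Section~\ref{section:simple}.

Some of our probabilities are doubly exponentially small.
We therefore write distributions in \emph{logarithmic form}: a list of rationals $\xi_b$, one for each $b$ in the support, stands for the distribution proportional to $(2^{-\xi_b})_b$.
The output lists distributions in this form, together with rational exponents for the punishments.
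All other parameters are explicit functions of these data.

PPAD is the class of search problems that reduce in polynomial time to \textsc{End-of-Line}.
We use it only through the following standard result.

\begin{theorem}[\citealp{papa}; see also \citealp{ey}]
\label{theorem:brouwer}
Suppose that each instance of a problem specifies a rational $\eta>0$ and a Lipschitz map $F:[0,M]^d\to[0,M]^d$.
Suppose that $d$, and the binary lengths of $M$, $\eta$, and the Lipschitz constant, are polynomial in the size of the instance.
Suppose also that $F$ can be evaluated at rational points, within $2^{-k}$, in time polynomial in $k$ and in the sizes of the instance and the point.
Then finding a rational $\xi$ with $\|F(\xi)-\xi\|_\infty\le\eta$ reduces in polynomial time to \textsc{End-of-Line}.
\end{theorem}

\subsection{Main Results}

\begin{theorem}
\label{theorem:main}
The problem of finding a simple uniform sunspot $\ep$-equilibrium, given the tables of an absorbing game and $\ep$ in binary, reduces in polynomial time to \textsc{End-of-Line}.
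The problem is PPAD-hard already for two players.
\end{theorem}

\begin{theorem}
\label{theorem:fixed}
For every $m$ there is a constant $c(m)$ such that every absorbing game with $m$ actions in total has, for every $\ep\in(0,1)$, a simple uniform sunspot $\ep$-equilibrium with threshold
\[ T_0\le\Bigl(\frac{2}{\ep\,p_*}\Bigr)^{c(m)}. \]
For fixed $m$ and rational data, it can be computed in time polynomial in the binary length of the input.
\end{theorem}

\subsection{Notation}

For a mixed action profile $y\in\times_i\Delta(A_i)$, let $P(y)$ and $g(y)$ be the multilinear extensions of $P$ and $g$.
Put $U(y)=\sum_a y(a)P(a)r(a)$.
Put $r(y)=U(y)/P(y)$ if $P(y)>0$, and $r(y)=0$ otherwise.
For $c\in\dR$ define
\[ H_j(y;c)=U_j(y)-cP(y). \]
Thus $c+H_j(y;c)$ is the payoff of player $j$ when $y$ is played once and survival is worth $c$.
For a vector $v$ we write $H_j(y;v)$ for $H_j(y;v_j)$.
We will often use that
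\[ H_j(y;c')=H_j(y;c)+(c-c')P(y), \]
and that $-P(y)\le H_j(y;c)\le2P(y)$ for $c\in[-1,1]$.
Let $V_j(y;v)$ be the variance of $H_j(b,y_{-j};v)$ when $b$ is drawn from $y_j$.

The following constants are fixed throughout.
Let $\delta$ be the largest power of $1/2$ that is at most $(\ep/(300m))^4$.
Let $B$ be the least integer with $2^B\ge 2\cdot4^n|A|/(\delta p_*)$.
Set
\[ \rho=20\delta,\qquad L=(m+2)!\,B,\qquad \omega=2^{-L},\qquad C=\delta^{-15}/\omega. \]
The integer $L$ has polynomially many digits, and
\begin{equation}
\label{eq:constants}
\rho\le10^{-8},\qquad 2n\rho^{1/4}\le\ep/4,\qquad \omega\le\delta^{10},\qquad \omega<p_*\delta^{2n}.
\end{equation}

A strategy profile \emph{sustains} $w\in\dR^I$ if the following holds for every $T$ and every player $j$.
Her expected total payoff in the first $T$ stages is at least $T(w_j-\ep/4)-C$ under the profile, and at most $T(w_j+\ep/4)+C$ under each of her deviations.
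The $\lambda$-discounted payoff is the sum of these totals with weights $\lambda^2(1-\lambda)^{T-1}$.
Hence a profile that sustains some vector is a uniform sunspot $\ep$-equilibrium with threshold $4C/\ep$.

\section{Simple Strategy Profiles}
\label{section:simple}

\subsection{Punishments}

For $a\in A_j$, a mixed action profile $y_{-j}$, and $u>0$, define
\[ R_j(a,y_{-j},u)=\frac{U_j(a,y_{-j})+u\,g_j(a,y_{-j})}{P(a,y_{-j})+u}\in[0,1]. \]
This is essentially a discounted payoff, with discount factor $u$.
The next lemma turns a threat that works at one very small $u$ into a threat that works at all long horizons.
The threat need not be optimal.

\begin{lemma}
\label{lemma:punish}
Let $\widehat x$ be a mixed action profile of the opponents of $j$, let $u_0\in[\delta^7\omega,2\omega]$, and let $\mu_j=\max_aR_j(a,\widehat x,u_0)$.
The opponents have a strategy profile under which the expected total payoff of $j$ in the first $T$ stages is at most $T(\mu_j+3\delta)+\delta^{-9}/\omega$, for every $T$ and every strategy of $j$.

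This profile is determined by $\widehat x$, $u_0$, and a rational vector $\beta$.
The vector $\beta$ can be computed in polynomial time from integers that are within $1$ of the binary logarithms of $u_0$ and of the positive entries of $\widehat x$.
\end{lemma}

\begin{proof}
\textbf{Step 1: From one value of $u$ to all smaller values.}
Regard $u_0$ and the positive entries of $\widehat x$ as $d\le m+1$ variables, with $u_0$ at coordinate $0$.
Let $\xi\in\mathbb Z^d$ be within $1$ of their negative binary logarithms.
For each $a_{-j}$ in the support of $\widehat x$ consider the two monomials $\widehat x(a_{-j})$ and $u_0\widehat x(a_{-j})$.
For such a monomial $M$, let $f_M\in\{0,1\}^d$ be its vector of exponents.
Then $|f_M\cdot\xi+\log_2M|\le n$.

Consider the linear system in $\beta\in\dR^d$:
\begin{equation}
\label{eq:lp}
\beta_0=1,\qquad (f_M-f_{M'})\cdot\beta\ge0\quad\text{whenever}\quad(f_M-f_{M'})\cdot\xi\ge-B.
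\end{equation}
Suppose that it is infeasible.
By Farkas' Lemma and Carath\'eodory's Theorem, $(-1,0,\dots,0)$ is a non-negative combination of at most $d$ linearly independent vectors $f_M-f_{M'}$ that appear in \eqref{eq:lp}.
By Cramer's rule the coefficients are at most $d!$.
Taking the inner product with $\xi$ gives $\xi_0\le d\cdot d!\,B$.
This contradicts $\xi_0\ge L-2$.
Thus \eqref{eq:lp} has a rational solution, which linear programming finds in polynomial time.

For $u\le u_0$, let $\widehat x^u_i(a)$ be proportional to $\widehat x_i(a)(u/u_0)^{\beta_{i,a}}$ on the support of $\widehat x_i$.
Fix $a\in A_j$.
The number $R_j(a,\widehat x^u,u)$ is a weighted average of fixed numbers in $[0,1]$.
The weight attached to $M$ is proportional to $M(u/u_0)^{f_M\cdot\beta}$ times a coefficient in $\{0\}\cup[p_*,1]$.

Consider only monomials with a non-zero coefficient, and let $M^*$ be the largest of them.
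By \eqref{eq:lp}, the weight of each $M$ relative to that of $M^*$ does not increase as $u$ decreases, and it is constant if $M\ge2^{2n-B}M^*$.
At $u=u_0$ the remaining monomials carry a fraction at most $2|A|2^{2n-B}/p_*\le\delta$ of the total weight.
Hence $R_j(a,\widehat x^u,u)\le\mu_j+\delta$.
With $c=\mu_j+2\delta$ we obtain
\begin{equation}
\label{eq:family}
H_j(a,\widehat x^u;c)+u\bigl(g_j(a,\widehat x^u)-c\bigr)\le-\delta u\qquad\text{for all }a\in A_j,\ u\le u_0.
\end{equation}

\textbf{Step 2: The punishment.}
This step is the argument of \cite{kohlberg} and \cite{mn}, in the form given by \citet[Lemma 1]{cardozo}.
Let $\tau$ be the stage of absorption, and put
\[ S_t=\sum_{s\le t\wedge\tau}(g_j(a^s)-c),\qquad u(s)=u_0\min\{1,e^{\delta s/16}\},\qquad W(s)=\int_{-\infty}^su. \]
At stage $t$ the opponents play $\widehat x^{u(S_{t-1})}$.

For $|s'|\le2$ we have $W(s+s')-W(s)\le u(s)(s'+\delta/2)$.
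By \eqref{eq:family}, the process
\[ \mathbf 1_{\tau\le t}\,(r_j(a^\tau)-c)+W(S_t)+\frac\delta2\sum_{s\le t\wedge\tau}u(S_{s-1}) \]
is a supermartingale.
It starts at $16u_0/\delta\le\delta$.
Therefore its first term has expectation at most $\delta$.
Moreover, the number $N$ of stages $s\le\tau$ with $S_{s-1}\ge0$ has expectation at most $6/(\delta u_0)$.

The total payoff in $T$ stages is $Tc+S_T+\sum_{t\le T}\mathbf 1_{\tau<t}(r_j(a^\tau)-c)$.
Since $S_T\le1+N$, the bound follows.
\end{proof}

In the rest of this section, $\mu\in[0,1]^I$ is a vector each of whose coordinates is obtained as in Lemma~\ref{lemma:punish}.
To \emph{punish} $j$ is to switch to the profile given by that lemma, with $j$ playing a fixed action.
If several players fail a test together, the one with the lowest index is punished.

\subsection{Non-Absorbing Play}

The following sufficient condition is of a standard kind; compare \citet[Lemma 4]{cardozo}.

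\begin{lemma}
\label{lemma:safe}
Suppose that $P(\bar x)=0$, and that $g_j(\bar x)\ge\mu_j-\rho$ and $H_j(a,\bar x_{-j};\mu)\le\rho$ for all $(j,a)\in E$.
Then a profile of type (S1) sustains $g(\bar x)$.
\end{lemma}

\begin{proof}
The players repeat $\bar x$.
Player $j$ is punished after the first stage $t$ at which she plays outside the support of $\bar x_j$, or at which
\[ Y_t=\sum_{s\le t}\bigl(g_j(a_j^s,\bar x_{-j})-g_j(\bar x)-\rho\bigr)>\rho^{-2}. \]
If she complies, $e^{\rho Y_t}$ is a supermartingale by Hoeffding's Lemma, so she fails with probability at most $e^{-1/\rho}\le\rho$.
We may therefore ignore the tests of the complying players, at a cost of $n\rho$ per stage.
This gives the lower bound.

Let $j$ deviate.
No absorption occurs before the stage at which she fails.
Up to that stage she earns in expectation at most $g_j(\bar x)+\rho$ per stage, plus $\rho^{-2}+1$ in total.
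Failure is determined by her own actions.
If she fails by playing $a$, then afterwards she earns in expectation at most $\mu_j+H_j(a,\bar x_{-j};\mu)+\rho\le g_j(\bar x)+3\rho$ per stage, plus $\delta^{-9}/\omega$ in total.
\end{proof}

\subsection{Absorbing Plans}

\begin{definition}
A \emph{plan} consists of
\begin{itemize}
\item a finite Markov chain with an initial distribution, a transition matrix $Q$, and a terminal state $\bot$, in which the expected number of steps spent outside $\bot$ is at most $\delta^{-14}/\omega$;
\item a mixed action profile $y^k$ for each state $k\ne\bot$;
\item a vector $w^\bot\in[-1,1]^I$.
\end{itemize}
\end{definition}

The public signals determine the state $k_t$ at each stage $t$, and the players play $y^{k_t}$.
The \emph{value} $w^k$ and the \emph{continuation value} $\widetilde v^k$ of a state $k\ne\bot$ are defined by
\[ \widetilde v^k=\sum_lQ(k,l)w^l,\qquad w^k_j=\widetilde v^k_j+H_j(y^k;\widetilde v^k). \]
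The \emph{survival probability} of the plan is the probability that $\bot$ is reached before the game absorbs.

\begin{definition}
A plan is \emph{admissible} if $w^\bot_j\ge\mu_j-\rho$ for every $j$, and for every $k\ne\bot$ and $(j,a)\in E$:
\begin{itemize}
\item[(P1)] $H_j(a,y^k_{-j};\widetilde v^k)\le H_j(y^k;\widetilde v^k)+\rho$;
\item[(P2)] $V_j(y^k;\widetilde v^k)\le\rho P(y^k)$;
\item[(P3)] $\widetilde v^k_j\ge\mu_j-\rho$.
\end{itemize}
\end{definition}

The error in (P1) may be much larger than $P(y^k)$.
A statistical test prevents such errors from accumulating; for related arguments see \cite{sv01} and \citet[Lemma 2]{cardozo}.

\begin{lemma}
\label{lemma:plan}
An admissible plan with survival probability at most $\rho^2$, supplemented with tests and punishments, sustains the expected value $w$ of its initial state.
\end{lemma}

\begin{proof}
\textbf{Step 1: The strategy profile.}
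Put $\Pi_t=\prod_{s\le t}(1-P(y^{k_s}))$.
The plan is scheduled to run until $\Pi_t\le\rho^2$ or the chain enters $\bot$.
The number $N$ of scheduled stages depends only on the signals, and $\E[\Pi_N]\le2\rho^2$.
Define
\begin{align*}
D_j^t&=H_j(a^t_j,y^{k_t}_{-j};\widetilde v^{k_t})-H_j(y^{k_t};\widetilde v^{k_t}),\\
\Lambda_j^t&=\prod_{s\le t}\bigl(1-P(a^s_j,y^{k_s}_{-j})\bigr).
\end{align*}
Player $j$ is punished as soon as $\sum_{s\le t}D^s_j>\rho^{1/4}$.
If the schedule ends with neither absorption nor punishment, a player with $\Lambda_j^N>\rho$ is punished.
If there is no such player, a fixed action profile is played forever.

\textbf{Step 2: A complying player rarely fails.}
Given the signals, draw the actions of a complying player $i$ for all $N$ stages in advance.
Her statistics are then defined regardless of the behavior of the others.
The variables $D_i^t$ are conditionally independent and centered.
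By (P2) and \eqref{eq:constants}, their total variance is at most
\[ \rho\sum_{t\le N}P(y^{k_t})\le\rho\bigl(1+2\ln(1/\rho)\bigr)\le\rho^{3/4}. \]
By Kolmogorov's inequality she fails the first test with probability at most $\rho^{1/4}$.
Since $\E[\Lambda_i^N]=\E[\Pi_N]$, she fails the second with probability at most $2\rho$.

\textbf{Step 3: Payoffs.}
Let player $j$ use any strategy while the others comply.
Define $X$ to be her absorbing payoff if the main phase ends by absorption, $w^\bot_j$ if it ends by entering $\bot$, and her continuation value at the last state otherwise.
By optional stopping,
\[ \E[X]=w_j+\E\Bigl[\sum_tD_j^t\Bigr], \]
where the sum is over the stages of the main phase.

Suppose that $j$ complies.
Then $\E[X]=w_j$, and the main phase ends without absorption with probability at most $n\rho^{1/4}+2\rho^2$.
Her expected total payoff is thus at least $T(w_j-2n\rho^{1/4})-\E[N]$.

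In general, (P1) and the first test give $\E[X]\le w_j+\rho^{1/4}+\rho$.
During the main phase, the indicator of non-absorption divided by $\Lambda_j^t$ is a supermartingale, with $0/0=0$.
So the probability that the schedule ends without absorption and with $\Lambda_j^N\le\rho$ is at most $\rho$.
Together with Step 2, this shows that the main phase ends with neither absorption nor punishment of $j$ with probability at most $(n-1)(\rho^{1/4}+2\rho)+\rho$.

When there is no absorption, $X\ge\mu_j-\rho$, so a punishment holds $j$ to at most $X+2\rho$ per stage.
Her expected total payoff is therefore at most $T(w_j+2n\rho^{1/4})+\E[N]+\delta^{-9}/\omega$.
\end{proof}

\section{The Auxiliary Game}
\label{section:auxiliary}

The auxiliary game has finitely many \emph{agents}, each with finitely many \emph{options}.
A \emph{point} assigns to each agent a distribution over its options.
Each option has a \emph{score}, which is a continuous function of the whole point.
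A point is an \emph{$\eta$-solution} if every option with positive weight has a score within $\eta$ of the highest score of its agent.
By Kakutani's Theorem a $0$-solution exists.
We set $\eta=\delta^8$.

\subsection{Definition of the Auxiliary Game}

Let $K=\{0\}\cup E$.
A point consists of
\begin{itemize}
\item a mixed action $x_j\in\Delta(A_j)$, for each $j\in I$;
\item a distribution $\nu_j$ on $\{\mathrm{idle},\mathrm{wait}\}\cup\{(i,a)\in E:i\ne j\}$, for each $j\in I$;
\item a distribution $\pi^k$ on $K\cup\{\bot\}$, for each $k\in K$;
\item a distribution $(\alpha_e,1-\alpha_e)$ on $\{\mathrm{on},\mathrm{off}\}$, for each $e\in E$.
\end{itemize}
The agent $\nu_j$ looks for a threat against $j$ near $x$.
The agent $\pi^k$ chooses what follows state $k$.
The agent $\alpha_e$ allows state $e$ to be used only if its incentive constraints hold.

\medskip\noindent\textbf{Threats.}
For $i\ne j$ put
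\[ \widehat x^j_i=x_i+\omega\sum_{a\in A_i}\nu_j(i,a)(\mathbf 1_a-x_i), \]
and define
\[ u_j=\omega\bigl(\delta^7+\nu_j(\mathrm{wait})\bigr),\qquad \mu_j=\max_aR_j(a,\widehat x^j,u_j). \]
Lemma~\ref{lemma:punish} applies to $\mu_j$ at every point.
Write $c_j=\mu_j-2\delta$ and $\ell_j=\mu_j-4\delta$.

\medskip\noindent\textbf{States.}
For $e=(i,a)\in E$ put
\[ x^e=(a,x_{-i}),\qquad y^e=\bigl((1-\delta)x_i+\delta\mathbf 1_a,\ x_{-i}\bigr),\qquad q_e=P(y^e), \]
and let $h_e(v)=H_i(x^e;v)$.
For state $0$ put $y^0=x$ and
\[ q_0=\max\Bigl\{P(x),\frac{\delta}{1+\delta-P(x)}\Bigr\},\qquad \alpha_0=\min\Bigl\{1,\Bigl(\frac{P(x)}{\delta^4\omega}-1\Bigr)^+\Bigr\}. \]
Suppose that $P(x)>0$, and that $x$ is repeated in a block that ends after each stage with probability $\varphi=\min\{1,P(x)/\delta\}$.
Then $q_0$ is the probability of absorption in the block.
It equals $P(x)$ if $P(x)\ge\delta$, and lies in $[\delta/2,\delta]$ otherwise.

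\medskip\noindent\textbf{Values.}
We work with pairs $z=(v,\theta)$ of a payoff vector and a survival probability.
Let $w^\bot_j=\mu_j-\delta$ and $\bar z^\bot=(w^\bot,1)$.
For $k\in K$, define $z^k=(v^k,\theta^k)$ and $\bar z^k=(\bar v^k,\bar\theta^k)$ by
\begin{equation}
\label{eq:values}
\begin{aligned}
z^k&=\delta^{11}\bar z^\bot+(1-\delta^{11})\sum_{l\in K\cup\{\bot\}}\pi^k(l)\,\bar z^l,\\
\bar z^k&=(1-\alpha_kq_k)\,z^k+\alpha_kq_k\,(r(y^k),0).
\end{aligned}
\end{equation}
This linear system is a contraction.
Its unique solution lies in $[-\delta,1]^I\times[0,1]$.
Define the convex and continuously differentiable \emph{prices}
\[ \Psi_0(v,\theta)=\theta+\delta^3\|v\|_2^2,\qquad \Psi_e(v,\theta)=\Psi_0(v,\theta)+\delta^{-3}\bigl((-h_e(v))^+\bigr)^2. \]
The last term penalizes continuation values at which player $i$ would rather continue than take the exit $e=(i,a)$.

\medskip\noindent\textbf{Margins.}
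For $e\in E$, write $y=y^e$ and $v=v^e$.
Let $M_e$ be the minimum, over all $(j,a)\in E$, of the three quantities
\begin{equation}
\label{eq:margin}
\begin{gathered}
\rho+H_j(y;v)-H_j(a,y_{-j};v),\qquad \rho P(y)-V_j(y;v),\\
H_j(y;v)+(v_j-\ell_j)^+.
\end{gathered}
\end{equation}

\begin{definition}
The scores of the auxiliary game are as follows.
\begin{itemize}
\item[(A1)] For $x_j$, the option $a$ scores $H_j(a,x_{-j};v^0)+\delta R_j(a,\widehat x^j,u_j)$.
\item[(A2)] For $\nu_j$, the option $s$ scores $-G_j(s)$, where
\[ G_j(\mathrm{idle})=0,\qquad G_j(\mathrm{wait})=g_j(x)-c_j,\qquad G_j(e)=H_j(x^e;c_j). \]
\item[(A3)] For $\pi^k$, the option $l$ scores $-\nabla\Psi_k(z^k)\cdot\bar z^l$.
\item[(A4)] For $\alpha_e$, the option ``on'' scores $M_e-\eta$, and ``off'' scores $0$.
\end{itemize}
\end{definition}

For the rest of this section fix an $\eta$-solution.
By (A1),
\begin{equation}
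\label{eq:nash}
H_j(a,x_{-j};v^0)\le H_j(b,x_{-j};v^0)+2\delta\qquad\text{whenever }x_j(b)>0.
\end{equation}
By (A4), $\alpha_e>0$ implies $M_e\ge0$, and $M_e>2\eta$ implies $\alpha_e=1$.

Let $Z$ be the convex hull of the points $\bar z^l$, $l\in K\cup\{\bot\}$.
It contains every $z^k$.
For $z\in Z$, (A3) and convexity give
\[ \Psi_k(z^k)-\eta\le\Psi_k\bigl(\delta^{11}\bar z^\bot+(1-\delta^{11})z\bigr)\le\Psi_k(z)+\delta^{11}(2+4\delta^{-3}). \]
Consequently,
\begin{equation}
\label{eq:min}
\Psi_k(z^k)\le\Psi_k(z)+\delta^7\qquad\text{for all }k\in K,\ z\in Z.
\end{equation}

\subsection{Exposed and Protected Players}

For each $j$ fix an action $a_j^*$ that attains the maximum defining $\mu_j$.
Call $j$ \emph{exposed} if $H_j(a^*_j,x_{-j};v^0)\le-\delta^2/2$, and \emph{protected} otherwise.
We show that an exposed player can nearly obtain $\mu_j$ by an exit of her own, while a protected player is not hurt by the exits of the others.

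\begin{lemma}
\label{lemma:protect}
We have $|H_j(a_j^*,x_{-j};\mu)|\le4\omega$ for every $j$. Moreover:
\begin{itemize}
\item[(a)] If $j$ is exposed, then $v^0_j\ge\mu_j$, $P(a^*_j,x_{-j})\ge\delta^2/4$, and $r_j(a^*_j,x_{-j})\ge\mu_j-\delta$.
\item[(b)] If $j$ is protected and $P(x)\ge\delta^4\omega$, then $r_j(x)\ge\min\{v^0_j,\mu_j-3\delta\}$.
\item[(c)] If $j$ is protected and $P(x)\le2\delta^4\omega$, then $G_j(s)\ge-5\delta^4$ for every option $s$ of $\nu_j$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: Exposed players.}
By the choice of $a_j^*$,
\[ H_j(a_j^*,\widehat x^j;\mu)=-u_j\bigl(g_j(a_j^*,\widehat x^j)-\mu_j\bigr). \]
We have $u_j\le2\omega$, and the total variation distance between $\widehat x^j$ and $x_{-j}$ is at most $\omega$.
This gives the first claim.
If $j$ is exposed, it follows that $P(a_j^*,x_{-j})(v_j^0-\mu_j)\ge\delta^2/2-4\omega$.
Since $v^0_j-\mu_j\le1$, this yields the first two assertions of (a).
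The third holds because $16\omega/\delta^2\le\delta$.

\textbf{Step 2: An inequality for protected players.}
Let $j$ be protected.
Put $\kappa=1-\omega\sum_e\nu_j(e)$, and for $b\in A_j$ put
\[ J(b)=\sum_e\nu_j(e)H_j(b,x^e_{-j};c_j)+\nu_j(\mathrm{wait})\bigl(g_j(b,x_{-j})-c_j\bigr). \]
When the product distribution $\widehat x^j$ is expanded in powers of $\omega$, the terms of order at least two have $\ell^1$-norm at most $e^{2\omega}-1-2\omega\le4\omega^2$.
Hence
\begin{equation}
\label{eq:expand}
\bigl|H_j(b,\widehat x^j;c_j)+u_j(g_j(b,\widehat x^j)-c_j)-\kappa H_j(b,x_{-j};c_j)-\omega J(b)\bigr|\le3\delta^7\omega.
\end{equation}

Let $c'=\min\{c_j,v^0_j+\delta^2/2\}$.
We claim that
\begin{equation}
\label{eq:each}
\kappa H_j(b,x_{-j};c')+\omega J(b)\ge-3\delta^7\omega\qquad\text{whenever }x_j(b)>0.
\end{equation}
If $R_j(b,\widehat x^j,u_j)\ge c_j$, this follows from \eqref{eq:expand} and $c'\le c_j$.
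Otherwise, comparing the scores of $b$ and $a_j^*$ gives
\[ H_j(b,x_{-j};v^0)\ge-\delta^2/2+2\delta^2-\eta\ge\delta^2. \]
Then $H_j(b,x_{-j};c')\ge\delta^2/2$, and \eqref{eq:each} holds because $|J(b)|\le2$.

The average of $J(b)$ under $x_j$ is $\bar G=\sum_s\nu_j(s)G_j(s)$.
By (A2), $\bar G\le G_j(s)+\eta$ for every $s$.
Averaging \eqref{eq:each} therefore gives
\begin{equation}
\label{eq:key}
\kappa H_j(x;c')+\omega G_j(s)\ge-4\delta^7\omega\qquad\text{for every }s.
\end{equation}

\textbf{Step 3: Conclusion.}
If $P(x)\ge\delta^4\omega$, take $s=\mathrm{idle}$ in \eqref{eq:key}.
We get $H_j(x;c')\ge-5\delta^3P(x)$, that is, $r_j(x)\ge c'-5\delta^3$.
This proves (b).
If $P(x)\le2\delta^4\omega$, the first term in \eqref{eq:key} is at most $4\delta^4\omega$.
This proves (c).
\end{proof}

\subsection{The Plans Defined by a Solution}

For $k\in K$, the \emph{lottery of $k$} selects a state as follows.
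With probability $\delta^{11}$ it selects $\bot$.
Otherwise it draws $l$ from $\pi^k$.
If $l=\bot$, it selects $\bot$.
If $l\in K$, it selects $l$ with probability $\alpha_l$, and with the remaining probability it runs the lottery of $l$.
This procedure ends almost surely, and one public signal can carry it out.

Consider the Markov chain on $\bot$ and the states $k\in K$ with $\alpha_k>0$.
From $e\in E$ the chain moves by the lottery of $e$.
From $0$ it moves by the lottery of $0$ with probability $\varphi$, and otherwise it stays at $0$.
The expected number of such lotteries is at most $\delta^{-11}$.
If $\alpha_0>0$, then $1/\varphi\le\delta^{-3}/\omega$.
Thus the chain, the profiles $y^k$, and $w^\bot$ form a plan, for any initial distribution.

By \eqref{eq:values}, the plan started by the lottery of $k$ has expected value $v^k$ and survival probability $\theta^k$.
Its continuation values are $\widetilde v^e=v^e$ and
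\[ \widetilde v^0=\varphi v^0+(1-\varphi)w^0,\qquad\text{where }w^0=v^0+q_0(r(x)-v^0). \]

\begin{lemma}
\label{lemma:admissible}
These plans are admissible.
\end{lemma}

\begin{proof}
\textbf{Step 1: Condition (P3).}
We first show that
\begin{equation}
\label{eq:floor}
w^k_j\ge\min\{v^k_j,\ell_j\}\qquad\text{whenever }\alpha_k>0.
\end{equation}
For $k\in E$ this is the non-negativity of the third quantity in \eqref{eq:margin}.
Let $k=0$, so that $P(x)>\delta^4\omega$.
For a protected player use Lemma~\ref{lemma:protect}(b).

Let $j$ be exposed, so that $v_j^0\ge\mu_j$.
If $P(x)<\delta$, then $w^0_j\ge v^0_j-\delta\ge\ell_j$.
If $P(x)\ge\delta$, then by \eqref{eq:nash} and Lemma~\ref{lemma:protect},
\[ w_j^0=v_j^0+H_j(x;v^0)\ge v_j^0+H_j(a_j^*,x_{-j};v^0)-2\delta\ge\mu_j-4\omega-2\delta\ge\ell_j. \]
This proves \eqref{eq:floor}.
It follows that $\bar v^k_j\ge\min\{v^k_j,\ell_j\}$ for every $k\in K$.

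Suppose that $s=\min_{k\in K}\bar v^k_j<\ell_j$.
Since $w_j^\bot>\ell_j$, Eq.~\eqref{eq:values} gives $v_j^k>s$ for every $k$.
Then $\bar v^k_j>s$ for every $k$, a contradiction.
Hence all $\bar v^k_j$ and $v^k_j$ are at least $\ell_j$.
By \eqref{eq:floor}, so are all continuation values.

\textbf{Step 2: Conditions (P1) and (P2).}
At a state $e$ with $\alpha_e>0$, both conditions follow from $M_e\ge0$.
At state $0$ we have $\|\widetilde v^0-v^0\|_\infty\le2\delta$.
So \eqref{eq:nash} holds at $\widetilde v^0$ with $4\delta$ in place of $2\delta$, which gives (P1).
It also shows that on the support of $x_j$ the values $H_j(b,x_{-j};\widetilde v^0)$ are within $4\delta$ of their mean.
Therefore
\[ V_j(x;\widetilde v^0)\le4\delta\sum_bx_j(b)\,|H_j(b,x_{-j};\widetilde v^0)|\le8\delta P(x).\qedhere \]
\end{proof}

\subsection{The Dichotomy}

The next lemma takes the place of the $Q$-matrix dichotomy.
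Its idea is to look at the exit that can be made acceptable to its owner at the lowest price.
At that price no player can be much more eager to exit than she is at $v^0$, since otherwise a public lottery would make her exit cheaper still.
The cheapest exit can therefore be used.
Using it lowers the price further, unless the survival probability is already small.

\begin{lemma}
\label{lemma:dichotomy}
At least one of the following holds.
\begin{itemize}
\item[(D1)] $\theta^k\le\delta^2$ for some $k\in K$.
\item[(D2)] $P(x)\le\omega$, and $g_j(x)\ge\mu_j-3\delta$ and $H_j(a,x_{-j};\mu)\le\delta$ for all $(j,a)\in E$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply \eqref{eq:min} to $z=\bar z^k$, and use the convexity of $\Psi_k$.
This shows that if $\alpha_k=1$ and $q_k>0$, then
\begin{equation}
\label{eq:descent}
\theta^k\le\Psi_k(z^k)\le\Psi_k(r(y^k),0)+\delta^7/q_k.
\end{equation}

\textbf{Step 1: The profile $x$ absorbs.}
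If $P(x)\ge2\delta^4\omega$, then $\alpha_0=1$ and $q_0\ge\delta/2$.
By \eqref{eq:descent}, $\theta^0\le n\delta^3+2\delta^6\le\delta^2$.
From now on assume that $P(x)<2\delta^4\omega$, and define
\[ E^*=\bigl\{e=(i,a)\in E:\ P(x^e)\ge\delta^2/4,\ \ r_i(x^e)\ge\mu_i-\delta\bigr\}. \]
By Lemma~\ref{lemma:protect}(a), $(j,a_j^*)\in E^*$ for every exposed $j$.

\textbf{Step 2: The set $E^*$ is empty.}
In this case all players are protected.
Lemma~\ref{lemma:protect}(c) with $s=\mathrm{wait}$ gives $g_j(x)\ge\mu_j-3\delta$.
Every $(j,a)$ satisfies $P(a,x_{-j})<\delta^2/4$ or $r_j(a,x_{-j})<\mu_j$.
Thus (D2) holds.

\textbf{Step 3: The cheapest exit.}
Assume that $E^*\ne\emptyset$.
Choose $e=(i,a)\in E^*$ that minimizes $\Psi_e(z^e)$, and write $v=v^e$ and $y=y^e$.
Since $h_e(w^\bot)\ge0$, Eq.~\eqref{eq:min} with $z=\bar z^\bot$ gives $\Psi_e(z^e)\le3$.
Hence $h_e(v)\ge-\delta$.
We claim that
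\begin{equation}
\label{eq:touch}
v_j\ge\min\{r_j(x^f),v^0_j\}-\delta\qquad\text{for every }f=(j,b)\in E^*.
\end{equation}

Suppose that \eqref{eq:touch} fails for $f$, and let $z'=(1-\frac\delta2)z^e+\frac\delta2z^0\in Z$.
The payoff of $j$ at $z'$ is less than $r_j(x^f)$, so $\Psi_f(z')=\Psi_0(z')$.
Moreover, $\|v-v^0\|_2\ge\delta$, and $\Psi_0(z^0)\le\Psi_0(z^e)+\delta^7$ by \eqref{eq:min}.
Using the quadratic term of $\Psi_0$, we get
\[ \Psi_0(z')\le(1-\tfrac\delta2)\Psi_0(z^e)+\tfrac\delta2\Psi_0(z^0)-\tfrac14\delta^6\le\Psi_e(z^e)+\delta^7-\tfrac14\delta^6. \]
By \eqref{eq:min}, $\Psi_f(z^f)\le\Psi_f(z')+\delta^7<\Psi_e(z^e)$.
This contradicts the choice of $e$, and proves \eqref{eq:touch}.

We deduce that
\begin{equation}
\label{eq:noexit}
h_f(v)\le4\delta\qquad\text{for every }f=(j,b)\in E.
\end{equation}
Indeed, if $f\in E^*$, then \eqref{eq:touch} gives $h_f(v)\le\max\{0,h_f(v^0)\}+\delta$, while $h_f(v^0)\le2P(x)+2\delta$ by \eqref{eq:nash}.
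If $f\notin E^*$, then either $P(x^f)<\delta^2/4$, or $r_j(x^f)<\mu_j-\delta\le v_j+3\delta$.
The last inequality is the bound $v_j\ge\ell_j$ from the proof of Lemma~\ref{lemma:admissible}.

\textbf{Step 4: The cheapest exit is used.}
We bound the three quantities in \eqref{eq:margin} from below.
Note that $P(y)=\delta P(x^e)+(1-\delta)P(x)$, so $\delta^3/4\le P(y)\le3\delta/2$.

By \eqref{eq:noexit}, $H_j(b,y_{-j};v)\le6\delta$ for all $(j,b)$.
Also $H_j(y;v)\ge-2\delta$.
So the first quantity is at least $12\delta$.

For $j\ne i$ we have $P(b,y_{-j})\le P(b,x_{-j})+\delta$, and therefore
\[ V_j(y;v)\le4\sum_bx_j(b)P(b,y_{-j})^2\le4P(x)+4\delta P(y). \]
For $j=i$, since $|h_e(v)|\le\min\{4\delta,2P(x^e)\}$,
\[ V_i(y;v)\le4P(x)+\delta h_e(v)^2\le4P(x)+8\delta P(y). \]
So the second quantity is at least $\delta^4$.

Consider the third quantity.
If $j$ is exposed, then $v_j\ge\mu_j-2\delta$ by \eqref{eq:touch} and Lemma~\ref{lemma:protect}(a).
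The quantity is then at least $2\delta-P(y)\ge\delta/2$.
If $j$ is protected, then $H_j(x^e;c_j)\ge-5\delta^4$.
This holds by Lemma~\ref{lemma:protect}(c) when $j\ne i$, and because $e\in E^*$ when $j=i$.
Hence $H_j(x^e;\ell_j)\ge2\delta P(x^e)-5\delta^4\ge\delta^3/4$, and
\[ H_j(y;v)+(v_j-\ell_j)^+\ge H_j(y;\ell_j)\ge\delta^4/4-P(x)\ge\delta^4/5. \]

Thus $M_e>2\eta$, and so $\alpha_e=1$.

\textbf{Step 5: The survival probability is small.}
We have $|r_i(y)-r_i(x^e)|\le P(x)/P(y)\le\omega$, so $|h_e(r(y))|\le\omega$.
By \eqref{eq:descent},
\[ \theta^e\le n\delta^3+\delta^{-3}\omega^2+4\delta^4\le\delta^2.\qedhere \]
\end{proof}

\begin{lemma}
\label{lemma:equilibrium}
Every $\eta$-solution yields a simple uniform sunspot $\ep$-equilibrium with threshold $4C/\ep$.
\end{lemma}

\begin{proof}
If $\theta^k\le\rho^2$ for some $k$, start the plan by the lottery of $k$, and apply Lemmas~\ref{lemma:admissible} and~\ref{lemma:plan}.
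This covers (D1).

Under (D2), obtain $\bar x$ from $x$ by deleting small probabilities and renormalizing.
Delete every probability below $\delta/(2m)$, and none above $\delta/m$.
Each profile in the support of $\bar x$ has probability at least $\delta^{2n}$ under $x$.
Since $P(x)\le\omega<p_*\delta^{2n}$, we have $P(\bar x)=0$.
The total variation distance between $x$ and $\bar x$ is at most $\delta$, so Lemma~\ref{lemma:safe} applies.
\end{proof}

\section{Proofs of the Main Results}
\label{section:proofs}

\subsection{Solving the Auxiliary Game}

In ordinary coordinates the Lipschitz constant of the scores is of order $1/\omega$, which is too large for Theorem~\ref{theorem:brouwer}.
We therefore pass to logarithmic coordinates.
Let $d$ be the total number of options.
For $\xi\in\dR^d$, let $X(\xi)$ be the point at which each agent's distribution is proportional to $(2^{-\xi_b})_b$.
Below, $\mathrm{poly}$ denotes a polynomial in the length of the input.

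\begin{lemma}
\label{lemma:lipschitz}
The scores are $2^{\mathrm{poly}}/\omega$-Lipschitz functions of the point, and $2^{\mathrm{poly}}$-Lipschitz functions of $\xi$.
At a point given in logarithmic form, the scores and the numbers $\theta^k$ can be evaluated within $2^{-s}$ in time polynomial in $s$ and in the lengths of the input and the point.
\end{lemma}

\begin{proof}
The constant $\omega$ enters only through the bounded quotients
\begin{equation}
\label{eq:quotients}
R_j(a,\widehat x^j,u_j),\qquad \frac{U_j(x)}{\max\{P(x),\delta^4\omega\}},\qquad \min\Bigl\{2,\frac{P(x)}{\delta^4\omega}\Bigr\}.
\end{equation}
The second quotient may replace $r_j(x)$ in \eqref{eq:values}, because the two agree when $\alpha_0>0$.
For $e\in E$, the product $q_er(y^e)=U(y^e)$ is a polynomial.

The scores are obtained from the coordinates of the point and from \eqref{eq:quotients} in a bounded number of rounds.
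Each round evaluates explicit polynomials, takes maxima or minima, divides by $1+\delta-P(x)\ge\delta$, or solves \eqref{eq:values}, which contracts by the factor $1-\delta^{11}$.
Each round is $2^{\mathrm{poly}}$-Lipschitz and can be carried out to the required accuracy in polynomial time.
It remains to treat \eqref{eq:quotients}.

The denominators in \eqref{eq:quotients} are at least $\delta^7\omega$, which gives the first Lipschitz bound.
For the second, write
\[ \widehat x^j_i(a)=\Bigl(1-\omega+\omega\sum_{s\notin\{i\}\times A_i}\nu_j(s)\Bigr)x_i(a)+\omega\,\nu_j(i,a). \]
This shows that the polynomials occurring in \eqref{eq:quotients} have degree $O(n)$ and non-negative coefficients.
Changing $\xi$ by $t$ in the maximum norm multiplies each of them by a factor between $2^{-O(nt)}$ and $2^{O(nt)}$.
Hence the bounded quotients are $O(n)$-Lipschitz in $\xi$.

Finally, these polynomials are evaluated by polynomially many additions and multiplications of non-negative numbers.
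Floating-point arithmetic, with exponents written in binary, computes them with relative error $2^{-s}$ in polynomial time.
\end{proof}

\begin{lemma}
\label{lemma:ppad}
Finding an $\eta$-solution in logarithmic form reduces in polynomial time to \textsc{End-of-Line}.
\end{lemma}

\begin{proof}
For an option $b$, let $\Delta_b(\xi)\ge0$ be the highest score of its agent at $X(\xi)$, minus the score of $b$.
Let $M=L+\mathrm{poly}$, for a sufficiently large polynomial.
Define $F:[0,M]^d\to[0,M]^d$ by
\[ F_b(\xi)=\min\bigl\{M,\ (\xi_b+\Delta_b(\xi)-\eta/4)^+\bigr\}. \]
By Lemma~\ref{lemma:lipschitz} and Theorem~\ref{theorem:brouwer}, finding $\xi$ with $\|F(\xi)-\xi\|_\infty\le\eta/8$ reduces to \textsc{End-of-Line}.

At such a $\xi$, an option with $\Delta_b=0$ has $\xi_b\le1$, and an option with $\Delta_b\ge\eta/2$ has $\xi_b\ge M-1$.
Delete all options with $\xi_b\ge M-1$ from the supports.
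Every agent has an option with $\Delta_b=0$, so each deleted weight is at most $2^{2-M}$.
By the first Lipschitz bound and the choice of $M$, the scores change by at most $\eta/4$.
The resulting point is an $\eta$-solution.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}}

Take the $\eta$-solution given by Lemma~\ref{lemma:ppad}.
Compute the exponents of the punishments by Lemma~\ref{lemma:punish}.
Approximating the numbers $\theta^k$ within $\delta^2$, we either find $k$ with $\theta^k\le\rho^2$, or verify that (D1) fails.
In the first case output the plan started by the lottery of $k$.
In the second case (D2) holds, and we output $\bar x$.
By the proof of Lemma~\ref{lemma:equilibrium}, the output is a simple uniform sunspot $\ep$-equilibrium.

For hardness, view a bimatrix game as an absorbing game with $P\equiv1$ and $g=r$.
A simple profile lists the mixed action profiles that can be played at the first stage.
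A deviator may condition on the public signal, so in a sunspot $\ep$-equilibrium the expected regret of each player is at most $\ep$.
Thus in one of the listed profiles the two regrets sum to at most $2\ep$.
By approximating the listed profiles we find a $3\ep$-Nash equilibrium of the bimatrix game.
Finding one is PPAD-hard \citep{cdt}. \qed

\subsection{Proof of Theorem~\ref{theorem:fixed}}

A $0$-solution exists, and the proof of Lemma~\ref{lemma:equilibrium} does not require rational data.
So there is a simple equilibrium with threshold $4\delta^{-15}2^{(m+2)!B}/\ep$.
For fixed $m$, both $1/\delta$ and $2^B$ are bounded by polynomials in $1/(\ep p_*)$.
This gives the bound on $T_0$.

If $m$ is fixed and the data are rational, then $\omega$ has polynomially many digits.
The $0$-solutions, together with the quantities derived from them, form a non-empty semi-algebraic set.
It is defined by a bounded number of polynomials, of bounded degree, in a bounded number of variables, with coefficients of polynomial length.
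An algebraic point of such a set can be found in polynomial time \citep[Chapter 13]{bpr}.
By Lemma~\ref{lemma:lipschitz}, approximating the logarithms of its positive weights to polynomially many digits gives an $\eta$-solution in logarithmic form.
We then proceed as in the proof of Theorem~\ref{theorem:main}. \qed

\section{Discussion}
\label{section:discussion}

\cite{munk} handled each absorption structure by a separate argument.
Here the absorption structure enters only through the function $P$, and one auxiliary game covers all structures and all payoffs.
Two features make this possible.
The threat levels are determined at the fixed point, and Lemma~\ref{lemma:punish} makes them valid at all long horizons.
The public signal makes the set $Z$ convex, so that comparing $m+1$ convex minimizations replaces the $Q$-matrix test.

The second feature is essential to our proof, and we make no claim about the complexity of the equilibria without signals that were found by \cite{cardozo}.
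Our profiles also rely on observed actions and on threats, and they need not be subgame perfect.
The exponent $c(m)$ that we obtain grows like a factorial, and we do not know its optimal order.

It is natural to ask whether Theorem~\ref{theorem:main} extends to multiplayer stochastic games with several non-absorbing states.
There, exits are attached to sets of states, of which there are exponentially many, so the auxiliary game would also have to select the relevant sets.

\end{document}
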